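\documentclass{article}

\usepackage{amsmath,amssymb}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Joint and Factorial Encoding of a Toroidal Manifold\\
by Projection onto a Polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bfseries Abstract:} A short proof is given of Luttrell's results
on the optimal joint and factorial encoding of a 2-torus by $M$ neurons that
produce $n$ firing events. After a square is completed in the objective
function, the best posterior probability is a projection onto a regular
polygon. Only the radius of the polygon remains to be chosen, and this is the
same convex problem for both types of encoder. A pointwise comparison of two
polygons then shows that the joint encoder is favoured for every $n$ when
$M\geq M_{\ast}\approx11.74$. For $4<M<M_{\ast}$ the factorial encoder is
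favoured for all sufficiently large $n$. Neither variational calculus nor
computer algebra is needed.

\section{Introduction}

\label{Sect:Introduction}The aim of this paper is to give a simple proof of
the main result of Luttrell \cite{Ref:Torus}. That result concerns a 2-layer
network with $M$ output neurons, whose input is uniformly distributed on a
2-torus and is reconstructed from $n$ firing events. In a joint encoder the
reference vectors form a regular $\sqrt{M}\times\sqrt{M}$ toroidal lattice. In
a factorial encoder they form two regular $\frac{M}{2}$-sided polygons, one
for each circle. The result is not set out as a single theorem in
\cite{Ref:Torus}, so its three parts are collected here.

\begin{enumerate}
\item \label{Part:Circle}\emph{Circle and joint encoder.} The optimum
reference vector length, posterior probability and reconstruction error are
explicit functions of the root of one transcendental equation. There are two
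regimes, in which two or three posterior probabilities overlap (equations
\ref{Eq:Circle2}--\ref{Eq:Posterior2} and
\ref{Eq:Circle3}--\ref{Eq:Pieces3}). More than three are never needed on a
circle. An optimal joint encoder is the product of two such circular encoders.

\item \label{Part:Factorial}\emph{Factorial encoder.} The same holds for the
factorial encoder, whose optimum is given by equations \ref{Eq:Torus2} and
\ref{Eq:Torus3}.

\item \label{Part:Compare}\emph{Comparison.} The equation
$\sqrt{2}\cos(\pi/\sqrt{M})=\cos(2\pi/M)$ has exactly one root $M_{\ast}>4$,
and $11<M_{\ast}<12$. If $M\geq M_{\ast}$, the joint encoder has the strictly
smaller error for every $n\geq1$. If $4<M<M_{\ast}$, the joint encoder has the
strictly smaller error for $n=1$, and the factorial encoder has it for all
sufficiently large $n$.
\end{enumerate}

As in \cite{Ref:Torus}, part \ref{Part:Compare} compares the expressions
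found in parts \ref{Part:Circle} and \ref{Part:Factorial} without requiring
$\sqrt{M}$ and $\frac{M}{2}$ to be integers. The regular arrangement of the
reference vectors is also assumed there, and appendix \ref{Appendix:Polygon}
shows that this assumption cannot be dropped.

The derivation in \cite{Ref:Torus} obtains stationarity conditions by
functional differentiation, and inserts a piecewise sinusoidal trial solution
in four separate cases. The case of three overlaps leads to fifteen Fourier
coefficient equations and is handled by computer algebra, and the comparison
at finite $n$ is made numerically. The proof below needs one completed square,
the distance from a point to a polygon, and one convex minimisation in one
variable. It shows that the solutions are minima and not merely stationary
points, and it proves the comparison at finite $n$.

\subsection{Vector Quantisers}

The closest earlier work is as follows.

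\begin{enumerate}
\item The objective function is due to Luttrell \cite{Ref:D1D2}, and for
$n=1$ it is that of the standard vector quantiser \cite{Ref:LBG}. The torus is
treated with encoding cells that do not overlap on either circle in
\cite{Ref:Discrete}, and the threshold near $M=12$ is discussed again in
\cite{Ref:SVQ}. I know of no derivation of the full result other than the one
in \cite{Ref:Torus}.

\item Projecting data onto the convex hull of a set of reference vectors is
the basis of archetypal analysis \cite{Ref:Archetype}. Wang, Flynn, Wang and
Yuille \cite{Ref:Simplices} apply it to data on a sphere, and allow the hull
to be rescaled.

\item The use of barycentric coordinates as encoding probabilities is the
dual quantisation of Pag\`{e}s and Wilbertz \cite{Ref:Dual}.

\item For a fixed input and fixed reference vectors, the objective function
is proportional to the one studied by Mueller, Murphy and Tasissa
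\cite{Ref:Locality}. They observe that, if the reference vectors lie on a
sphere, then all convex weights that reproduce the input have the same cost.
This is the nearest precedent for section \ref{Sect:Projection}.
\end{enumerate}

No result from these papers is used in the proof.

\subsection{Structure of this Paper}

Section \ref{Sect:Theory} reduces all of the encoders to a single function
$\Phi$. This function is evaluated in section \ref{Sect:Circle}, which gives
part \ref{Part:Circle}, and part \ref{Part:Factorial} follows by substitution
in section \ref{Sect:Torus}. Section \ref{Sect:Compare} proves part
\ref{Part:Compare} and deals with $n=1$. Some limits are recorded in section
\ref{Sect:Asymptotic}. The appendices match the formulae to those of
\cite{Ref:Torus} and examine its assumptions.

\section{Basic Theoretical Framework}

\label{Sect:Theory}Neuron $y$ has a reference vector $\x^{\prime}(y)$ and a
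posterior probability $\Pr(y|\x)$. An average over the input $\x$ is written
$\langle\cdots\rangle$. For an integer $m\geq2$ define
\[
\alpha=\frac{\pi}{m},\qquad\e(\theta)=(\cos\theta,\sin\theta),\qquad
\e_{y}=\e(2\alpha y)\quad(y\bmod m),
\]
and let $P$ be the convex hull of the $\e_{y}$. This is a solid regular
polygon, or a line segment if $m=2$. It is assumed that $n>1$ until section
\ref{Sect:Single}.

\subsection{Objective Function}

The quantity to be minimised is $D_{1}+D_{2}$, where
\[
D_{1}=\frac{2}{n}\Big\langle\sum_{y}\Pr(y|\x)\,\|\x-\x^{\prime}(y)\|^{2}
\Big\rangle,\qquad
D_{2}=\frac{2(n-1)}{n}\Big\langle\big\|\x-\sum_{y}\Pr(y|\x)\,\x^{\prime}(y)
\big\|^{2}\Big\rangle.
\]
Define
\[
\lambda=\frac{1}{n-1},\qquad\w(y)=\frac{\x^{\prime}(y)}{1+\lambda},\qquad
\z=\sum_{y}\Pr(y|\x)\,\w(y).
\]
When the norms are expanded, $\frac{1}{2}(D_{1}+D_{2})$ is the average of
\[
\|\x\|^{2}+(1+\lambda)\Big(-2\,\x\cdot\z+\|\z\|^{2}
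+\lambda\sum_{y}\Pr(y|\x)\,\|\w(y)\|^{2}\Big),
\]
so completing the square gives
\begin{equation}
D_{1}+D_{2}=2(1+\lambda)\Big\langle\|\x-\z\|^{2}
+\lambda\sum_{y}\Pr(y|\x)\,\|\w(y)\|^{2}\Big\rangle
-2\lambda\langle\|\x\|^{2}\rangle.\label{Eq:Square}
\end{equation}

\subsection{Projection onto a Polygon}

\label{Sect:Projection}If the reference vectors all have the same length, then
the sum in equation \ref{Eq:Square} does not depend on $\Pr(y|\x)$. The best
posterior probability is then any one that brings $\z$ as close as possible to
$\x$.

In a circular encoder $\x$ is uniform on the unit circle, $M=m$, and
$\x^{\prime}(y)=r\,\e_{y}$ with $r\geq0$. Write $r=(1+\lambda)\rho$. Then
$\|\w(y)\|^{2}=\rho^{2}$ and $\z$ can be any point of $\rho P$, so it should
be the point of $\rho P$ nearest to $\x$. Define
\begin{equation}
g_{\alpha}(\rho)=\langle\operatorname{dist}(\x,\rho P)^{2}\rangle,\qquad
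\Phi_{\alpha}(\mu)=\min_{\rho\geq0}\big(g_{\alpha}(\rho)+\mu\rho^{2}\big)
\quad(\mu>0).\label{Eq:Phi}
\end{equation}
The minimum of $D_{1}+D_{2}$, over $r$ and over all measurable $\Pr(y|\x)$, is
therefore
\begin{equation}
D_{C}=2(1+\lambda)\,\Phi_{\pi/M}(\lambda)-2\lambda.\label{Eq:DC}
\end{equation}

\subsection{Joint Encoding}

On the torus $\x=(\x_{1},\x_{2})$, where $\x_{1}$ and $\x_{2}$ are independent
and uniform on the unit circle. A joint encoder has $M=m^{2}$ reference
vectors $r\,(\e_{y_{1}},\e_{y_{2}})$. With $r=(1+\lambda)\rho$ this gives
$\|\w\|^{2}=2\rho^{2}$ and $\z\in\rho P\times\rho P$. The nearest point of
this product is found one factor at a time, and it is attained by the product
$\Pr(y_{1}|\x_{1})\Pr(y_{2}|\x_{2})$ of two circular posterior probabilities.
The minimum of $D_{1}+D_{2}$ is thus
\begin{equation}
D_{J}=4(1+\lambda)\,\Phi_{\pi/\sqrt{M}}(\lambda)-4\lambda.\label{Eq:DJ}
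\end{equation}

\subsection{Factorial Encoding}

\label{Sect:Factorial}A factorial encoder has $M=2m$ reference vectors
$r\,(\e_{y},\mathbf{0})$ and $r\,(\mathbf{0},\e_{y})$, and each of these two
groups has total probability $\frac{1}{2}$ for every input. With
$r=2(1+\lambda)\rho$ this gives $\|\w\|^{2}=4\rho^{2}$, and again
$\z\in\rho P\times\rho P$. The nearest point is attained by using half of a
circular posterior probability in each group. The minimum of $D_{1}+D_{2}$ is
thus
\begin{equation}
D_{F}=4(1+\lambda)\,\Phi_{2\pi/M}(2\lambda)-4\lambda.\label{Eq:DF}
\end{equation}
So for $M>4$ the factorial encoder has a polygon with more sides than the
joint encoder, but it pays twice as much for the squared radius.

\section{Circular Manifold}

\label{Sect:Circle}By the symmetry of $P$, axes may be chosen so that one edge
of $\rho P$ has end points $\rho\,\e(\pm\alpha)$, and $\x=\e(t)$ with $t$
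uniform on $[0,\alpha]$. There are three possibilities for the nearest point.

\begin{enumerate}
\item If $\cos t<\rho\cos\alpha$, then $\x$ lies in the triangle formed by
this edge and the origin, so it is its own nearest point.

\item If $\cos t\geq\rho\cos\alpha$ and $\sin t\leq\rho\sin\alpha$, then the
nearest point is the foot $(\rho\cos\alpha,\sin t)$ of the perpendicular to
the edge.

\item If $\sin t>\rho\sin\alpha$, then $\rho<1$, so
$\cos t\geq\rho\cos\alpha$. The vector $\x-\rho\,\e(\alpha)$ has non-negative
components, and its polar angle is at most $\alpha$ because $t\leq\alpha$. It
is therefore an outward normal at the vertex $\rho\,\e(\alpha)$, which is the
nearest point.
\end{enumerate}

With $a_{+}=\max(a,0)$, the three cases combine to give
\begin{equation}
g_{\alpha}(\rho)=\frac{1}{\alpha}\int_{0}^{\alpha}q_{\alpha,\rho}(t)\,dt,
\qquad q_{\alpha,\rho}(t)=(\cos t-\rho\cos\alpha)_{+}^{2}
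+(\sin t-\rho\sin\alpha)_{+}^{2}.\label{Eq:Distance}
\end{equation}
Equations \ref{Eq:Phi} and \ref{Eq:Distance} define $\Phi_{\alpha}$ for every
real $\alpha\in(0,\frac{\pi}{2}]$, and the evaluation of $\Phi_{\alpha}$ below
holds for all such $\alpha$.

The function $g_{\alpha}(\rho)+\mu\rho^{2}$ is strictly convex and
continuously differentiable. It decreases at $\rho=0$ and tends to infinity
with $\rho$. Its minimiser is therefore positive, and is the only solution of
\begin{equation}
\mu\alpha\rho=\int_{0}^{\alpha}\big[\cos\alpha\,(\cos t-\rho\cos\alpha)_{+}
+\sin\alpha\,(\sin t-\rho\sin\alpha)_{+}\big]\,dt.\label{Eq:Radius}
\end{equation}
The right hand side must be positive, so $\rho\cos\alpha<1$. Substitute
equation \ref{Eq:Radius} into $\alpha g_{\alpha}(\rho)+\mu\alpha\rho^{2}$, and
use $(a-b)_{+}^{2}+b\,(a-b)_{+}=a\,(a-b)_{+}$, to obtain
\begin{equation}
\alpha\,\Phi_{\alpha}(\mu)=\int_{0}^{\alpha}
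\big[\cos t\,(\cos t-\rho\cos\alpha)_{+}
+\sin t\,(\sin t-\rho\sin\alpha)_{+}\big]\,dt.\label{Eq:Value}
\end{equation}
The sign of the derivative at $\rho=1$ shows that the minimiser satisfies
\begin{equation}
\rho\leq1\quad\Longleftrightarrow\quad
\mu\alpha\geq\cos\alpha\,(\sin\alpha-\alpha\cos\alpha).\label{Eq:Regime}
\end{equation}
This separates the two regimes: either the polygon lies inside the unit
circle, or its corners protrude. In both regimes the posterior probability
will be written in the original axes as
$\Pr(y|\e(\theta))=p(\theta-2\alpha y)$, where $p$ is even and $2\pi$-periodic
and is specified on $[0,\pi]$.

\subsection{Two Overlapping Posterior Probabilities}

If $\rho\leq1$, define $s\in(0,\alpha]$ by $\sin s=\rho\sin\alpha$. The only
truncated term in equations \ref{Eq:Radius} and \ref{Eq:Value} is then the
sine term for $t<s$. Integrate without truncation, and correct on $[0,s]$, to
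obtain
\begin{align}
\mu\alpha\rho & =\sin\alpha-\alpha\rho
+\sin\alpha\int_{0}^{s}(\sin s-\sin t)\,dt
=\sin\alpha\,(\cos s+s\sin s)-\alpha\rho,\nonumber\\
\alpha\,\Phi_{\alpha}(\mu) & =\alpha-\sin s
+\int_{0}^{s}\sin t\,(\sin s-\sin t)\,dt
=\alpha-\frac{2s+\sin2s}{4}.\label{Eq:Phi2}
\end{align}
For the circular encoder $\alpha=\frac{\pi}{M}$ and $\mu=\lambda$, so the
optimum is
\begin{equation}
\begin{gathered}
\frac{\sin s}{\sin\alpha}=\frac{n-1}{n}\,\frac{\sin\alpha}{\alpha}\,
(\cos s+s\sin s),\\
r=\frac{n}{n-1}\,\frac{\sin s}{\sin\alpha},\qquad
D_{C}=2-\frac{n}{n-1}\,\frac{2s+\sin2s}{2\alpha}.
\end{gathered}
\label{Eq:Circle2}
\end{equation}

The nearest point is a vertex or the foot of a perpendicular. The foot
$(\rho\cos\alpha,\sin t)$ is the combination of $\rho\,\e(\pm\alpha)$ with
weights $\frac{1}{2}\pm\frac{\sin t}{2\rho\sin\alpha}$. Setting
$t=\alpha-\theta$ gives
\begin{equation}
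p(\theta)=
\begin{cases}
1 & 0\leq\theta\leq\alpha-s\\
f(\theta) & \alpha-s\leq\theta\leq\alpha+s\\
0 & \theta\geq\alpha+s
\end{cases}
\qquad f(\theta)=\frac{1}{2}+\frac{\sin(\alpha-\theta)}{2\rho\sin\alpha}.
\label{Eq:Posterior2}
\end{equation}

\subsection{Three Overlapping Posterior Probabilities}

If $\rho>1$, then $\alpha<\frac{\pi}{2}$ by equation \ref{Eq:Regime}. Define
$u\in(0,\alpha)$ by $\cos u=\rho\cos\alpha$. Only the cosine term for $t<u$
survives in equations \ref{Eq:Radius} and \ref{Eq:Value}. They become
$\mu\alpha\rho=\cos\alpha\,(\sin u-u\cos u)$ and
$\alpha\,\Phi_{\alpha}(\mu)=\int_{0}^{u}\cos t\,(\cos t-\cos u)\,dt$, that is,
\begin{equation}
\tan u-u=\mu\alpha\sec^{2}\alpha,\qquad
\Phi_{\alpha}(\mu)=\frac{2u-\sin2u}{4\alpha}.\label{Eq:Phi3}
\end{equation}
For the circular encoder the optimum is therefore
\begin{equation}
\begin{gathered}
\tan u-u=\frac{\alpha\sec^{2}\alpha}{n-1},\\
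r=\frac{n}{n-1}\,\frac{\cos u}{\cos\alpha},\qquad
D_{C}=\frac{n}{n-1}\,\frac{2u-\sin2u}{2\alpha}-\frac{2}{n-1}.
\end{gathered}
\label{Eq:Circle3}
\end{equation}
It is attained by
\begin{equation}
p(\theta)=
\begin{cases}
f_{1}(\theta) & 0\leq\theta\leq\alpha-u\\
f(\theta) & \alpha-u\leq\theta\leq\alpha+u\\
f_{3}(\theta) & \alpha+u\leq\theta\leq3\alpha-u\\
0 & \theta\geq3\alpha-u
\end{cases}
\label{Eq:Posterior3}
\end{equation}
where $f$ is as in equation \ref{Eq:Posterior2}, and
\begin{equation}
f_{1}(\theta)=\frac{\cos\theta-\rho\cos2\alpha}{2\rho\sin^{2}\alpha},\qquad
f_{3}(\theta)=\frac{\cos u-\cos(3\alpha-\theta)}{4\cos u\sin^{2}\alpha}.
\label{Eq:Pieces3}
\end{equation}

To verify this, note that for $|\theta-\alpha|\leq u$ the nearest point is the
foot of a perpendicular, which gives $f$ as before. Up to rotation, the
remaining inputs have $|\theta|\leq\alpha-u$. There neurons $0$ and $\pm1$
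receive the weights $f_{1}(\theta)$ and $f_{3}(2\alpha\mp\theta)$. These are
affine functions of $\x$, because $\cos\theta=\x\cdot\e(0)$ and
$\cos(\alpha\pm\theta)=\x\cdot\e(\mp\alpha)$. Each equals $1$ at its own
vertex and $0$ at the other two (use
$\cos\alpha-\cos3\alpha=4\cos\alpha\sin^{2}\alpha$). They are thus the
barycentric coordinates of $\x$, so they sum to $1$ and give $\z=\x$. They are
non-negative because $u\leq\alpha\pm\theta\leq\pi$ and
$\rho\cos2\alpha\leq\rho\cos^{2}\alpha<\cos\alpha\leq\cos\theta$.

\section{Toroidal Manifold: Factorial Encoding}

\label{Sect:Torus}By section \ref{Sect:Factorial} no new minimisation is
needed. In equations \ref{Eq:Regime}, \ref{Eq:Phi2} and \ref{Eq:Phi3}, replace
$\alpha$ by $\beta=\frac{2\pi}{M}$ and set $\mu=\frac{2}{n-1}$. When two
posterior probabilities overlap, this gives
\begin{equation}
\begin{gathered}
\frac{\sin s}{\sin\beta}=\frac{n-1}{n+1}\,\frac{\sin\beta}{\beta}\,
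(\cos s+s\sin s),\\
r=\frac{2n}{n-1}\,\frac{\sin s}{\sin\beta},\qquad
D_{F}=4-\frac{n}{n-1}\,\frac{2s+\sin2s}{\beta},
\end{gathered}
\label{Eq:Torus2}
\end{equation}
and when three overlap, it gives
\begin{equation}
\begin{gathered}
\tan u-u=\frac{2\beta\sec^{2}\beta}{n-1},\\
r=\frac{2n}{n-1}\,\frac{\cos u}{\cos\beta},\qquad
D_{F}=\frac{n}{n-1}\,\frac{2u-\sin2u}{\beta}-\frac{4}{n-1}.
\end{gathered}
\label{Eq:Torus3}
\end{equation}
Each group of neurons uses $\frac{1}{2}p$, where $p$ is given by equation
\ref{Eq:Posterior2} or \ref{Eq:Posterior3} with $\beta$ in place of $\alpha$.

\section{Joint Versus Factorial Encoding}

\label{Sect:Compare}Now set $\alpha=\frac{\pi}{\sqrt{M}}$ and
$\beta=\frac{2\pi}{M}$. By equations \ref{Eq:DJ} and \ref{Eq:DF},
\begin{equation}
D_{F}-D_{J}=4(1+\lambda)\big(\Phi_{\beta}(2\lambda)
-\Phi_{\alpha}(\lambda)\big).\label{Eq:Difference}
\end{equation}
The boundary in the $(n,M)$ plane that is plotted in \cite{Ref:Torus} is the
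zero set of this expression. At $M=4$ the two angles are equal, and
$D_{J}<D_{F}$ because $\Phi_{\alpha}$ is strictly increasing. For $M>4$ they
satisfy $0<\beta<\alpha<\frac{\pi}{2}$.

\subsection{Comparison of the Two Polygons}

\label{Sect:Criterion}For any $0<\beta<\alpha<\frac{\pi}{2}$ it will be shown
that
\begin{align}
\sqrt{2}\cos\alpha\geq\cos\beta & \quad\Longrightarrow\quad
\Phi_{\alpha}(\lambda)<\Phi_{\beta}(2\lambda)\text{ for all }\lambda>0,
\label{Eq:JointWins}\\
\sqrt{2}\cos\alpha<\cos\beta & \quad\Longrightarrow\quad
\Phi_{\alpha}(\lambda)>\Phi_{\beta}(2\lambda)\text{ for all small }\lambda>0.
\label{Eq:FactorialWins}
\end{align}

To prove equation \ref{Eq:JointWins}, first note that for every $R\geq0$ the
continuous function $q_{\alpha,R}$ is non-increasing on $[0,\alpha]$. Indeed,
it equals $(\cos t-R\cos\alpha)_{+}^{2}$ while $\sin t\leq R\sin\alpha$, and
$1+R^{2}-2R\cos(\alpha-t)$ afterwards.

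Let $\rho$ be the minimiser for $\Phi_{\beta}(2\lambda)$, and give the joint
encoder the radius $R=\sqrt{2}\rho$, which has the same penalty
$\lambda R^{2}=2\lambda\rho^{2}$. Then $R\cos\alpha\geq\rho\cos\beta$ by
hypothesis, and $R\sin\alpha>\rho\sin\beta$, so equation \ref{Eq:Distance}
gives $q_{\alpha,R}\leq q_{\beta,\rho}$ on $[0,\beta]$. Hence
\[
g_{\alpha}(R)=\frac{1}{\alpha}\int_{0}^{\alpha}q_{\alpha,R}\,dt
\leq\frac{1}{\beta}\int_{0}^{\beta}q_{\alpha,R}\,dt
\leq\frac{1}{\beta}\int_{0}^{\beta}q_{\beta,\rho}\,dt=g_{\beta}(\rho).
\]
Equality throughout would force $q_{\alpha,R}$, and then $q_{\beta,\rho}$, to
be constant. But $q_{\beta,\rho}(t)=(\cos t-\rho\cos\beta)^{2}$ near $t=0$,
because $0<\rho\cos\beta<1$. So $g_{\alpha}(R)<g_{\beta}(\rho)$, and adding
the common penalty proves equation \ref{Eq:JointWins}.

To prove equation \ref{Eq:FactorialWins}, let $\mu\rightarrow0$. By equation
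\ref{Eq:Regime}, equation \ref{Eq:Phi3} eventually applies, and it shows that
$u\rightarrow0$ and
\begin{equation}
\frac{\Phi_{\alpha}(\mu)}{\mu}
=\frac{2u-\sin2u}{4(\tan u-u)}\,\sec^{2}\alpha
\longrightarrow\sec^{2}\alpha.\label{Eq:Limit}
\end{equation}
The same holds for $\beta$. Thus
$\Phi_{\beta}(2\lambda)/\Phi_{\alpha}(\lambda)$ tends to
$2\cos^{2}\alpha/\cos^{2}\beta$, which is less than $1$ by hypothesis.

\subsection{Critical Number of Neurons}

Since $\alpha=\sqrt{\pi\beta/2}$, the quantity
$h=\sqrt{2}\cos\alpha-\cos\beta$ is a function of
$\beta\in(0,\frac{\pi}{2}]$. Its derivative is
\[
\frac{dh}{d\beta}=\sin\beta-\frac{\sqrt{2}\,\pi}{4}\,\sigma(\alpha),\qquad
\sigma(\alpha)=\frac{\sin\alpha}{\alpha}.
\]
This is strictly increasing, because $\sigma$ decreases, so $h$ is strictly
convex. Now $h=0$ at $M=4$, $h=-0.015\ldots$ at $M=11$, and $h=0.005\ldots$ at
$M=12$. Hence $h$ has exactly one further zero $M_{\ast}$, which lies between
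$11$ and $12$ (numerically $M_{\ast}\approx11.74$). It is negative for
$4<M<M_{\ast}$ and positive for $M>M_{\ast}$. Equations
\ref{Eq:Difference}--\ref{Eq:FactorialWins} now give part \ref{Part:Compare}
for $n>1$.

The value of $M_{\ast}$ depends on the convention that $\sqrt{M}$ need not be
an integer, but section \ref{Sect:Criterion} applies equally to whole numbers
of neurons. For instance, if 10 neurons are available, then for large $n$ the
$5+5$ factorial encoder beats the largest square joint encoder, which is
$3\times3$, because $\sqrt{2}\cos\frac{\pi}{3}<\cos\frac{\pi}{5}$.

\subsection{A Single Firing Event}

\label{Sect:Single}If $n=1$, then $D_{2}=0$ and $D_{1}$ is linear in the
posterior probability. It is minimised by choosing the nearest reference
vector (within each group, for the factorial encoder). With
$\sigma=\sigma(\frac{\pi}{m})$, the circular encoder then has
$D_{1}=2(1-2r\sigma+r^{2})$. The joint encoder has twice this, and the
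factorial encoder has this plus $2$. So $r=\sigma$ in each case, and
\[
D_{C}=2-2\,\sigma(\pi/M)^{2},\qquad D_{J}=4-4\,\sigma(\alpha)^{2},\qquad
D_{F}=4-2\,\sigma(\beta)^{2}.
\]
Thus $D_{J}<D_{F}$ exactly when $\sqrt{2}\,\sigma(\alpha)>\sigma(\beta)$. This
holds for $M\geq6$ because $\sqrt{2}\,\sigma(\pi/\sqrt{6})=1.05\ldots>1$. It
holds for $4\leq M\leq6$ because
$\sqrt{2}\,\sigma(\frac{\pi}{2})>0.9>\sigma(\frac{\pi}{3})$. This completes
the proof of all three parts.

\section{Asymptotic Results}

\label{Sect:Asymptotic}The leading asymptotic forms in \cite{Ref:Torus} can be
read off directly. As $n\rightarrow\infty$ with $m>2$ fixed, equation
\ref{Eq:Limit} gives
\[
D_{C}\sim\frac{2}{n}\tan^{2}\frac{\pi}{M},\qquad
D_{J}\sim\frac{4}{n}\tan^{2}\frac{\pi}{\sqrt{M}},\qquad
D_{F}\sim\frac{4}{n}\Big(2\sec^{2}\frac{2\pi}{M}-1\Big).
\]
In this limit $\rho P$ tends to the polygon that circumscribes the unit
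circle. As $M\rightarrow\infty$, the boundary between the regimes in equation
\ref{Eq:Regime} is $\mu\sim\frac{\pi^{2}}{3m^{2}}$. This gives
$n\sim\frac{3M^{2}}{\pi^{2}}$, $n\sim\frac{3M}{\pi^{2}}$ and
$n\sim\frac{3M^{2}}{2\pi^{2}}$ for the circular, joint and factorial encoders
respectively.

\section{Conclusions}

All of the encoders in \cite{Ref:Torus} solve one problem, which is to fit a
regular polygon to a circle with a penalty on its squared radius. Two
posterior probabilities overlap when the polygon lies inside the circle, and a
third is needed when its corners protrude. For the same penalty, a joint
encoder can afford a polygon whose radius is $\sqrt{2}$ times that of the
factorial encoder, but which has fewer sides. Factorial encoding is favoured
for some $n$ exactly when its polygon nevertheless has the larger inscribed
circle.

\appendix

\section{Agreement with the Original Formulae}

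Equations \ref{Eq:Circle2}, \ref{Eq:Posterior2} and \ref{Eq:Torus2} are in the
form used in \cite{Ref:Torus}. For three overlaps, that paper uses the
parameter $s=2\alpha-u$, where $\alpha=\frac{\pi}{m}$. With this substitution
its $r$, $f_{2}$ and $f_{3}$ are the $r$, $f$ and $f_{3}$ above. Its $f_{1}$
agrees with equation \ref{Eq:Pieces3} because
$\cos(4\alpha-s)+\cos s=2\cos2\alpha\cos u$. Its transcendental equation is a
multiple of $\mu\alpha\rho=\cos\alpha\,(\sin u-u\cos u)$.

Let $c=1$ for the circular encoder and $c=2$ for the factorial encoder, so
that $\mu=c\lambda$. The minimum is given in \cite{Ref:Torus} as
\[
\frac{c\,(1+\lambda)}{2}\Big[2-\frac{4}{n}-\frac{s}{\alpha}
-\mu\sec^{2}\alpha-\Big(2-\frac{s}{\alpha}+\mu\sec^{2}\alpha\Big)
\cos(4\alpha-2s)\Big],
\]
which equals
\[
c\,(1+\lambda)\Big[\frac{u}{\alpha}\sin^{2}u
-\mu\sec^{2}\alpha\cos^{2}u\Big]-2c\lambda.
\]
By equation \ref{Eq:Phi3} the last bracket is
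$(u-\sin u\cos u)/\alpha=2\,\Phi_{\alpha}(\mu)$, in agreement with equations
\ref{Eq:Circle3} and \ref{Eq:Torus3}.

\section{The Regular Polygon Assumption}

\label{Appendix:Polygon}This appendix is not needed for the proof. It shows
that two stronger readings of part \ref{Part:Circle} are false. Consider a
circular encoder with $m\geq4$ whose optimum has $\rho>1$, and let $A$ be a
closed arc of the unit circle that lies in the interior of $\rho P$.

Firstly, an optimal posterior probability may involve more than three neurons.
For small $\varepsilon>0$, every $\x\in A$ has
$\x/(1-m\varepsilon)\in\rho P$. Take the barycentric coordinates of this point
in a fixed triangulation of $\rho P$ by diagonals, multiply them by
$1-m\varepsilon$, and add $\varepsilon$ to the weight of every vertex. Since
$\sum_{y}\w(y)=\mathbf{0}$, this gives $\z=\x$. Using these weights on $A$
preserves optimality, and all $m$ neurons can then fire.

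Secondly, the regular polygon is not optimal among arbitrary reference
vectors. Since $m\geq4$, there are numbers $a_{y}$, not all zero, with
$\sum_{y}a_{y}=0$ and $\sum_{y}a_{y}\w(y)=\mathbf{0}$. Adding a small multiple
of $a_{y}$ to the weights on $A$ gives another optimal posterior probability.
For a fixed posterior probability, the gradient of equation \ref{Eq:Square}
with respect to $\w(y)$ is
\[
4(1+\lambda)\big(\lambda\,\langle\Pr(y|\x)\rangle\,\w(y)
-\langle\Pr(y|\x)\,(\x-\z)\rangle\big).
\]
The second term is the same for both posterior probabilities, because $\z=\x$
on $A$, whereas the first term differs whenever $a_{y}\neq0$. So one of the
two gradients is non-zero, and a small displacement of one reference vector
reduces $D_{1}+D_{2}$ below $D_{C}$.

\end{document}
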